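\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\ALC}{\mathcal{ALC}}
\newcommand{\ALCN}{\mathcal{ALCN}}
\newcommand{\ALCQ}{\mathcal{ALCQ}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\Q}{\mathsf{Q}}
\newcommand{\OO}{\mathsf{O}}
\newcommand{\id}{\mathit{id}}
\newcommand{\cn}[1]{\mathsf{#1}}
\newcommand{\one}[1]{{!}#1}

\title{On the Maximality of $\ALCQ(\circ,\sqcup,?)$:\\
Which Constructors Can Be Added to\\ Number Restrictions on Role Chains?}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Number restrictions on role chains are decidable together with some role
constructors and undecidable together with others. This border has so far been
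traced one constructor at a time. We locate it for whole classes of
constructors. Our base logic $\ALCQ(\circ,\sqcup,?)$ has qualified number
restrictions on roles built by composition, union and concept tests. We show that
its concept satisfiability problem, without TBoxes, is decidable.

We then add a concept or role constructor that may be applied to arbitrary role
expressions. If the constructor is preserved under homomorphisms, satisfiability
remains decidable \emph{exactly when} the constructor is already definable, by an
$\ALC$ concept or by composition, union and $\ALC$ tests. The constructor need not
be first-order, or even computable. For constructors defined in first-order logic
without equality, and for bisimulation-invariant ones, the same equivalence holds
over finite interpretations. Those among them that are not definable over finite
interpretations also make unrestricted satisfiability undecidable.
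\end{abstract}

\noindent\textbf{Keywords:} Description Logic, Number Restrictions, Domino Problem,
Safety for Bisimulation, Lindstr\"om Theorem

\section{Introduction}

A basic question about a family of Description Logics (DLs) is how far its set of
constructors can be enlarged before reasoning becomes undecidable. Baader and
Sattler \cite{BS99} raised it for number restrictions on compositions of roles.
They proved concept satisfiability decidable for $\ALCN(\circ)$. They proved it
undecidable for $\ALCN(\circ,\sqcap)$, for $\ALCN(\circ,{}^-,\sqcup)$, and for
$\ALCN(\circ)$ with transitive closure in value restrictions. Grandi \cite{Gr03a}
showed that inverse roles alone make $\ALCN(\circ)$ undecidable if they may occur
in both number and value restrictions, and that $\ALCQ(\circ)$, which has qualified
number restrictions, is decidable. He also gave a procedure for
$\ALCN(\circ,\sqcup)$ \cite{Gr03b}, and left $\ALCQ(\circ,\sqcup)$ open.

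These results concern a short list of constructors. They do not say what the
harmful ones have in common, nor whether something outside the list, such as a weak
form of intersection or a very sparse form of iteration, could be harmless. The
difficulty comes from having counting and composition together. Without counting,
composition can be combined with inverse, iteration and even conjunctive queries
\cite{FFP23}. Without composition, counting can be combined with inverse and all
Boolean role operators \cite{GOR97}.

In this paper the constructor becomes a parameter. Let
$\LL=\ALCQ(\circ,\sqcup,?)$, whose roles are the star-free programs of
propositional dynamic logic. Let $\LL[\Omega]$ be its extension by a concept or role
constructor $\Omega$, applicable to arbitrary role expressions. Call $\Omega$
\emph{definable} if it can be expressed by an $\ALC$ concept or, in the case of a
role constructor, by composition, union and $\ALC$ tests. We prove the following.
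\begin{enumerate}
\item $\LL$ has the finite model property, and its concept satisfiability problem
is in \textsc{NExpTime}. In particular, $\ALCQ(\circ,\sqcup)$ is decidable.
\item If $\Omega$ is preserved under homomorphisms, then satisfiability in
$\LL[\Omega]$ is decidable iff $\Omega$ is definable. This covers every constructor
given by a union of conjunctive queries, a Datalog program, or an arbitrary
language of paths.
\item If $\Omega$ is first-order definable without equality, or is invariant (for
roles, safe) for bisimulation, then finite satisfiability in $\LL[\Omega]$ is
decidable iff $\Omega$ is definable over finite interpretations. When it is not,
unrestricted satisfiability is undecidable too.
\item In all these cases, $\LL[\Omega]$ is decidable and has the finite model
property iff $\Omega$ is definable.
\end{enumerate}

The same role constructors appear in van Benthem's safety theorem \cite{vB98}: a
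first-order operation on relations is safe for bisimulation iff it is built from
composition, union and modal tests. Our results are also related to Lindstr\"om's
maximality theorems \cite{Li69} and to their versions for modal and graded modal
logic \cite{dR95,vB07,BCV09}. Those modal characterizations \emph{assume} invariance
under bisimulation or unravelling, together with first-order definability, bounded
depth or compactness. Here invariance and bounded depth are \emph{derived} from
decidability.

Our reductions use unions and tests in the arguments of $\Omega$. They therefore do
not replace the sharper results of \cite{BS99,Gr03a} for particular constructors.
For the same reason they do not apply to the decidable extensions by intersections
of chains of equal length in those papers, where the arguments are restricted.

Section~\ref{undec} proves the general undecidability theorem. Section~\ref{dec}
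proves the decidability of $\LL$ and derives the equivalences above.
Section~\ref{concl} summarizes the outcome and what remains open.

\subsection*{Preliminaries on Description Logics}

Concepts and roles of $\LL$ are built from concept names $A$ and role names $R$ by
\[
C,D\;\to\;A\mid\top\mid\neg C\mid C\sqcap D\mid\exists^{\geq n}e.C
\qquad\quad
e,f\;\to\;R\mid C?\mid e\circ f\mid e\sqcup f .
\]
In an interpretation $\I$, the test $C?$ denotes the identity on $C^\I$, and $\circ$
and $\sqcup$ denote composition and union. We write $e(x)$ for the set of
$e$-successors of $x$, or for the successor itself if it is unique. The concept
$\exists^{\geq n}e.C$ holds at $x$ iff $|e(x)\cap C^\I|\geq n$. Numbers are written in
binary. A concept is \emph{(finitely) satisfiable} if it has an instance in some
(finite) interpretation. There are no TBoxes.

We use the usual abbreviations, together with $\oplus$ for exclusive or, $\id$ for
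$\top?$, and $\bot?$ for an empty union. We also put
\[
(e\doteq f)\;:=\;\exists e.\top\sqcap\exists f.\top\sqcap\exists^{\leq1}(e\sqcup f),
\qquad\quad \one{e}\;:=\;(e\doteq e).
\]
Thus $e\doteq f$ holds at $x$ iff $e(x)$ and $f(x)$ are the same singleton.

A \emph{frame} of arity $k$ is a structure $G=(V,E_1,\dots,E_k)$ with $V\neq\emptyset$
and binary relations $E_i$. We often write $G$ for $V$, and we write $+$ for disjoint
union. An induced subframe is \emph{generated} if it is closed under successors. A map
$h:G\to G'$ is a \emph{bounded morphism} if $h(E_i(u))=E'_i(h(u))$ for all $u$ and $i$.
We call $G$ a \emph{blow-up} of $G'$ via $h$ if $h$ is onto and
$(u,v)\in E_i\Leftrightarrow(h(u),h(v))\in E'_i$ for all $u,v,i$.

\begin{definition}
A \emph{concept constructor} $\Q$ of arity $k$ assigns a value $\Q(G,a)\in\{0,1\}$ to
each frame $G$ of arity $k$ and each $a\in G$. A \emph{role constructor} $\OO$ assigns
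to each such $G$ a binary relation $\OO^G$ on $G$. Both must respect isomorphisms.
The logic $\LL[\Q]$ has the additional concepts $\Q(\bar e)$, and $\LL[\OO]$ has the
additional roles $\OO(\bar e)$, for all tuples $\bar e=(e_1,\dots,e_k)$ of its roles.
They are evaluated in the frame $(\Delta^\I,e_1^\I,\dots,e_k^\I)$.
\end{definition}

Concept arguments need no separate treatment, since $C$ is the domain of the role
$C?$. With a role constructor $\OO$ we associate the concept constructor
$\Q_\OO(\bar e,f)=\exists\,\OO(\bar e).\exists f.\top$ of arity $k+1$.

\begin{definition}
A concept constructor $\Q$ is \emph{forward} if $\Q(G,a)=\Q(G',a)$ whenever $G'$ is a
generated subframe of $G$ containing $a$. It is \emph{finitely forward} if this holds
for finite $G$. It is \emph{admissible} if it is of at least one of these kinds:
\begin{description}
\item[(FO)] $\Q$ is defined by a first-order formula without equality;
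\item[(Hom)] $\Q(G,a)\leq\Q(G',h(a))$ for every homomorphism $h:G\to G'$;
\item[(Fwd)] $\Q$ is forward, and $\Q(G,a)=\Q(G',h(a))$ whenever $G$ is a blow-up of
$G'$ via $h$.
\end{description}
A role constructor $\OO$ is admissible, of a given kind, if $\Q_\OO$ is.
\end{definition}

Every admissible $\Q$ is invariant under blow-ups. For (FO) this follows by
induction on formulas. For (Hom), both $h$ and any section of $h$ through $a$ are
homomorphisms. Every bisimulation-invariant $\Q$ is of kind (Fwd). A role constructor
is admissible if it is first-order definable without equality, or preserved under
homomorphisms, or safe for bisimulation. The last condition means that every
bisimulation for the arguments is also one for the result.

\begin{definition}
A concept constructor is \emph{definable} if it agrees on all frames with an $\ALC$
concept over the role names $R_1,\dots,R_k$ and no concept names. A role constructor
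is definable if it agrees on all frames with a \emph{program}, that is, a role built
from $R_1,\dots,R_k$ by $\circ$, $\sqcup$ and tests of such concepts. We say
\emph{definable in the finite} if agreement is required on finite frames only.
\end{definition}

We write $\approx_d$ for $d$-bisimilarity of pointed frames. It has finitely many
classes, each defined by an $\ALC$ concept of depth at most $d$, and it preserves all
such concepts \cite[Ch.~2]{BRV01}. If $(M,b)\approx_d(M',b')$, their \emph{pair tree}
has as nodes the sequences
\[
(u_0,u'_0)\;i_1\;(u_1,u'_1)\;\cdots\;i_j\;(u_j,u'_j)\qquad(j\leq d)
\]
that start at $(b,b')$, follow an $E_{i_l}$-edge in both frames at step $l$, and
satisfy $u_l\approx_{d-l}u'_l$ for all $l$. An $E_i$-edge joins each node to its
one-step extensions with label $i$. The projections to $u_j$ and to $u'_j$ satisfy the
condition for a bounded morphism at all nodes of depth less than $d$.

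\section{Undecidability of $\LL[\Q]$}\label{undec}

Throughout this section $\Q$ is a fixed admissible concept constructor. We show that
$\LL[\Q]$ is undecidable unless $\Q$ is definable in the finite.

A \emph{tiling system} $\DD=(D,\mathcal H,\mathcal V)$ consists of a finite set of
tiles and two binary relations on it. A tiling assigns tiles to the points of
$\mathbb N^2$ so that horizontal neighbours are related by $\mathcal H$ and vertical
neighbours by $\mathcal V$. It is \emph{periodic} if it is periodic in both
coordinates. Gurevich and Koryakov \cite{GK72} proved that no decidable set contains
all systems with a periodic tiling and excludes all systems with no tiling (see also
\cite[Sec.~3.1]{BGG97}).

\begin{definition}
$\Q$ \emph{encodes tilings} if from each $\DD$ one can compute an $\LL[\Q]$ concept
$C_\DD$ such that (a) if $\DD$ has a periodic tiling, then $C_\DD$ has a finite model,
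and (b) if $C_\DD$ has any model, then $\DD$ has a tiling.
\end{definition}

If $\Q$ encodes tilings, both satisfiability and finite satisfiability are
undecidable for $\LL[\Q]$. As in \cite{BS99,Gr03a}, a reduction has three tasks: grid
specification, local compatibility and total reachability.

\medskip\noindent\textbf{Grid specification and local compatibility} do not involve
$\Q$. With role names $X,Y$ and a concept name $A_\tau$ for each tile, let
\begin{align*}
\Gamma:={}&\one{X}\sqcap\one{Y}\sqcap(X\circ Y\doteq Y\circ X)\sqcap{}\\
&\bigsqcup_{\tau\in D}\Big(A_\tau\sqcap\neg\bigsqcup_{\sigma\neq\tau}A_\sigma
\sqcap\forall X.\!\!\bigsqcup_{(\tau,\sigma)\in\mathcal H}\!\!A_\sigma
\sqcap\forall Y.\!\!\bigsqcup_{(\tau,\sigma)\in\mathcal V}\!\!A_\sigma\Big).
\end{align*}

\begin{lemma}\label{grid}
If all individuals reached from some $x$ by the chains $X^i\circ Y^j$ $(i,j\geq0)$
satisfy $\Gamma$, then $\DD$ has a tiling. If $\DD$ has a periodic tiling, there is a
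finite interpretation $W$, called the \emph{torus}, with $|W|\geq2$, in which $X$ and
$Y$ are permutations and $\Gamma$ holds everywhere.
\end{lemma}
\begin{proof}
The chain $X^i\circ Y^j$ leads to a unique individual $x_{ij}$. We have
$Y(x_{ij})=x_{i,j+1}$, and $X(x_{ij})=x_{i+1,j}$ by induction on $j$. So the tiles of
the $x_{ij}$ form a tiling. For the second claim take $W=(\mathbb Z/n\mathbb Z)^2$,
where $n\geq2$ is a common period.
\end{proof}

\noindent\textbf{Total reachability} must be obtained from $\Q$, about which we know
almost nothing. We examine four ways in which $\Q$ can differ from an $\ALC$ concept
and extract a reduction from each. As in proofs of Lindstr\"om theorems, frames that
$\Q$ distinguishes are represented inside a model. Each reduction depends on finitely
many fixed finite frames, so $\Q$ need not be computable.

\subsection{Dependence on unreachable individuals}

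Let $\bullet$ be the frame with one vertex and no edges.

\begin{lemma}\label{iso}
If $\Q(G,a)\neq\Q(G+\bullet,a)$ for some finite $G$ and $a\in G$, then $\Q$ encodes
tilings.
\end{lemma}
\begin{proof}
Using new names $K,A,R_1,\dots,R_k$, put
\begin{align*}
\cn{Pair}&:=\one{K}\sqcap(K\circ K\doteq\id)\sqcap(A\oplus\exists K.A)
 \sqcap\Gamma\sqcap\forall K.\Gamma,\\
e_i&:=(\cn{Pair}\sqcap A)?\circ R_i\circ(\cn{Pair}\sqcap A)?,\\
f_i&:=\cn{Pair}?\circ(\id\sqcup K)\circ e_i\circ(\id\sqcup K),\\
C_\DD&:=\cn{Pair}\sqcap A\sqcap\big(\Q(\bar e)\oplus\Q(\bar f)\big).
\end{align*}
In any interpretation, $K$ partitions the instances of $\cn{Pair}$ into pairs, each
with exactly one member in $A$. The role $f_i$ joins two instances of $\cn{Pair}$ iff
$R_i$ joins the $A$-members of their pairs, and it joins nothing else.

Let $x$ satisfy $C_\DD$, and let $F$ be the frame formed by the $R_i$ on
$\cn{Pair}\sqcap A$. If some individual were outside $\cn{Pair}$, the frames of
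$\bar e$ and of $\bar f$ would both be blow-ups of $F+\bullet$, via maps fixing $x$.
The two values of $\Q$ at $x$ would then agree. Hence every individual satisfies
$\Gamma$, and Lemma~\ref{grid} applies.

Given a torus $W$, take the domain $W\times G\times\{0,1\}$. Let $X,Y$ act on the first
coordinate, which also determines the tile. Let $K$ flip the last coordinate, and let
$A$ hold where it is $0$. Let $R_i$ join two triples iff $E_i$ joins their middle
coordinates. The frames of $\bar e$ and $\bar f$ are blow-ups of $G+\bullet$ and of
$G$, respectively. So $C_\DD$ holds at $(g,a,0)$ for any $g\in W$.
\end{proof}

If the hypothesis of Lemma~\ref{iso} fails, we say that $\Q$ \emph{ignores isolated
vertices}. This refers to finite frames only.

The next two reductions share a construction. Let $Z$ be a finite set of
\emph{slots}. Take role names $T,J,U$ and, for each $z\in Z$, a role name $K_z$ and a
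concept name $A_z$. Let $\cn{Base}$ be the conjunction of $\one{T}$ and the concepts
\[
\one{K_z}\sqcap(K_z\circ J\doteq\id)\sqcap
\forall K_z.\Big(A_z\sqcap\neg\bigsqcup_{y\in Z\setminus\{z\}}A_y\Big)\qquad(z\in Z).
\]
Define further
\begin{align*}
\cn{Center}&:=\cn{Base}\sqcap(T\doteq\id),\qquad\qquad
\cn{Site}:=\cn{Base}\sqcap\exists T.\cn{Center},\\
U'&:=U\circ(\id\sqcup X\sqcup Y),\\
\cn{Hub}&:=\cn{Center}\sqcap\forall U'.\cn{Site}\sqcap(U'\circ T\doteq\id),\\
\widehat K_z&:=\big(\one{J}\sqcap\exists J.\cn{Site}\sqcap(J\circ K_z\doteq\id)\big)?\circ J .
\end{align*}
We call the instances of these concepts centers, sites and hubs. The following facts
hold in every interpretation.
\begin{itemize}
\item A site $g$ has a unique $K_z$-successor, which we denote by $(g,z)$. Different
pairs give different individuals, since $J$ recovers $g$ and the $A_y$ recover $z$.
The role $\widehat K_z$ consists exactly of the pairs $((g,z),g)$ with $g$ a site.
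\item The sites are partitioned into \emph{clusters} according to their $T$-successor.
This successor is the only center in the cluster.
\item For a hub $s$ we have $\emptyset\neq U(s)\subseteq U'(s)$, and $U'(s)$ lies in
the cluster of $s$. If $U(s)=U'(s)$, then $U(s)$ is closed under $X$ and $Y$.
\end{itemize}
A hub plays the part of the start individual of \cite{BS99,Gr03a}, or of the spy point
of \cite{BS95}.

A \emph{mode} is one of the four roles
\[
\id,\qquad T,\qquad u:=T\circ\cn{Hub}?\circ U,\qquad u':=T\circ\cn{Hub}?\circ U'.
\]
Each mode leads from sites to sites. A \emph{wire} is a role
$\widehat K_y\circ C?\circ m\circ K_z$, where $m$ is a mode and $C$ an $\LL$ concept.
It joins $(g,y)$ to $(g',z)$ iff $g$ satisfies $C$ and $g'\in m(g)$. A \emph{wiring} is
a tuple $\bar e$ of finite unions of wires. For a set $S$ of sites, $F(S)$ denotes the
frame that the wiring induces on $S\times Z$.

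The \emph{standard model} over a torus $W$ is obtained by choosing $s\in W$, setting
$U(s)=W$ and $T(g)=s$ for all $g\in W$, and adding new individuals $W\times Z$ with the
evident $K_z$, $J$ and $A_z$. Its sites are the elements of $W$. They form one cluster,
whose center $s$ is a hub with $U(s)=U'(s)=W$.

An arbitrary model may have infinitely many clusters, and infinite ones. The next
lemma reduces it to the finite case.

\begin{lemma}\label{cut}
Let $\Q$ be of kind {\rm(FO)} or {\rm(Hom)} and ignore isolated vertices. Fix a wiring
$\bar e$, an interpretation, a site $g$, a slot $z$, and finitely many sets $S_j$ of
sites. There is a finite set $S$ of sites, containing $g$, such that
\begin{enumerate}
\item $\Q(\bar e)$ has the value $\Q(F(S),(g,z))$ at $(g,z)$;
\item if a cluster $c$ meets both $S$ and $S_j$, then $c\cap S\cap S_j\neq\emptyset$.
\end{enumerate}
\end{lemma}
\begin{proof}
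Colour each site $x$ by recording the sets $S_j$ that contain it, the tests of the
wiring that it satisfies, and the modes $m$ with $x\in m(x)$. For $m\neq\id$, we have
$x'\in m(x)$ iff $x$ and $x'$ lie in one cluster and $x'\in m(x')$. So a wire joins two
individuals iff they have the required slots, their sites have suitable colours, and
these sites are equal (mode $\id$) or in one cluster (other modes). Individuals not of
the form $(x,y)$ are isolated. By invariance under blow-ups we may collapse them to at
most one vertex.

Let $t$ exceed the quantifier rank of $\Q$ in case (FO), and let $t=1$ in case (Hom).
In each cluster keep $t$ sites of each colour, or all of them if there are fewer. The
trimmed clusters have finitely many isomorphism types. Keep $t$ clusters of each type,
or all if there are fewer. Make these choices so that $g$ is kept. The set $S$ of
remaining sites is finite and satisfies (2).

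In case (FO), view the set of all sites and the set $S$ as coloured equivalence
relations with the point $g$. Duplicator wins the Ehrenfeucht--Fra\"\i ss\'e game of
$t-1$ rounds on them, by matching clusters of equal trimmed type and, within these,
sites of equal colour. The strategy lifts to the frames by copying slots. In case (Hom),
there is a map from all sites to $S$ that fixes $g$, preserves colours, and sends each
cluster into a cluster. It induces a homomorphism of the frames, and inclusion is a
homomorphism back. In both cases (1) follows after deleting the extra isolated vertex.
\end{proof}

\begin{lemma}\label{back}
If $\Q$ is not finitely forward, then $\Q$ encodes tilings.
\end{lemma}
\begin{proof}
Here $\Q$ is of kind (FO) or (Hom). By Lemma~\ref{iso} we may assume that it ignores
isolated vertices. Let $t$ be as in the last proof. Suppose a finite frame has at least
$t$ copies of some part, attached in the same way to the remainder and not joined to
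each other. Then adding another copy changes no value of $\Q$ at an old vertex, by the
same game or by folding the new copy onto an old one.

For a frame partitioned into $B$ and $H$, with no edge from $B$ to $H$, let $B[n]$ be
the frame with $n$ copies of $H$, each attached to $B$ as $H$ is. We claim that there
are such finite $B,H$ and $a\in B$ with
\begin{equation}\label{robust}
\Q\big(B[n_0]+B[n_1]+\dots+B[n_r],\,a\big)\neq\Q(B,a)
\end{equation}
for all $n_0\geq1$ and all $r,n_1,\dots,n_r\geq0$, where $a$ is taken in the first
summand. There are three cases.

\emph{(i) For some finite $B_0$ and $a$, the value $\Q(nB_0,a)$ depends on $n\geq1$.}
It is constant for $n\geq t$. Let $m$ be largest with $\Q(mB_0,a)\neq\Q(tB_0,a)$. Take
$B=mB_0$, and let $H$ be a disjoint copy of $B_0$.

\emph{(ii) Case (i) fails, but $\Q(B+H,a)\neq\Q(B,a)$ for some finite $B,H$ and $a\in B$.}
The frame in \eqref{robust} is $pB+qH$ with $p,q\geq1$, and
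\[
\Q(pB+qH,a)=\Q(tpB+tqH,a)=\Q(tB+tH,a)=\Q(B+H,a).
\]

\emph{(iii) Adding a finite disjoint summand to a finite frame never changes $\Q$.} As
$\Q$ is not finitely forward, $\Q(B_0[0],a)\neq\Q(B_0[1],a)$ for some finite $B_0,H$ and
$a\in B_0$. Let $m\geq0$ be largest with $\Q(B_0[m],a)\neq\Q(B_0[t],a)$, and take
$B=B_0[m]$.

This proves the claim. Now let $Z=B\cup H$ and
\[
\cn{Bad}:=\cn{Site}\sqcap\neg\big(\Gamma\sqcap\forall(X\sqcup Y).\cn{Site}
\sqcap(X\circ T\doteq T)\sqcap(Y\circ T\doteq T)\big).
\]
Let $e_i$ be the union of the wires $\widehat K_y\circ C_y?\circ m_z\circ K_z$ over the
$E_i$-edges $(y,z)$ of $B[1]$. Here $C_y=\cn{Center}$ and $m_y=T$ for $y\in B$, while
$C_y=\cn{Bad}$ and $m_y=\id$ for $y\in H$. Apart from isolated vertices, a cluster with
$n$ bad sites thus carries a copy of $B[n]$. Write $[\Q(\bar e)=\beta]$ for
$\Q(\bar e)$ if $\beta=1$ and for its negation if $\beta=0$. With $\beta=\Q(B,a)$, put
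\[
C_\DD:=\cn{Center}\sqcap\forall K_a.[\Q(\bar e)=\beta].
\]
The standard model has no bad site, so its center satisfies $C_\DD$.

Conversely, let $s$ satisfy $C_\DD$, and suppose that its cluster has a bad site. Apply
Lemma~\ref{cut} to $(s,a)$, the set of centers and the set of bad sites. Apart from
isolated vertices, $F(S)$ has the form in \eqref{robust}, a contradiction. So the
cluster of $s$ has no bad site. It is therefore closed under $X$ and $Y$ and satisfies
$\Gamma$ throughout.
\end{proof}

\subsection{Dependence on shared successors}

An \emph{unfolding} of a finite frame $M$ is a finite frame $G$ with a bounded morphism
$\pi:G\to M$ such that $M$ is a generated subframe of $G$, $\pi$ is the identity on $M$,
and $G\setminus M$ has no directed cycle. We call $\Q$ \emph{invariant under unfoldings}
if $\Q(G,a)=\Q(M,\pi(a))$ for all such $G,M,\pi$ and all $a\in G$.

The idea of the next proof is that a constructor that notices the merging of two
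vertices can be made to test whether $U(s)=U'(s)$.

\begin{lemma}\label{share}
If $\Q$ is finitely forward but not invariant under unfoldings, then $\Q$ encodes
tilings.
\end{lemma}
\begin{proof}
Choose a counterexample $G,M,\pi,a$ in which $P=G\setminus M$ is as small as possible.
Since $\Q$ is finitely forward, $a\in P$. Choose $v\in P$ with no successor in $P$, and
let $w=\pi(v)$. Then $E_i(v)=E_i(w)$ for all $i$. Put $\tilde v=w$, and $\tilde y=y$ for
$y\neq v$. We define two more frames:
\begin{itemize}
\item $G_1$ is $G$ with an $E_i$-edge $(y,v)$ added for every $E_i$-edge $(y,w)$;
\item $G_2$ is the image of $G$ under $y\mapsto\tilde y$, in which $v$ is merged into $w$.
\end{itemize}
The frame $G_2$ is a smaller unfolding of $M$. Hence
$\Q(G_2,\tilde a)=\Q(M,\pi(a))\neq\Q(G,a)$, and $\Q(G_1,a)$ differs from one of these
two values.

Let $Z$ be the vertex set of $G_2$. Let $e_i$ be the union of the wires
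$\widehat K_{\tilde y}\circ\top?\circ m_z\circ K_{\tilde z}$ over the $E_i$-edges $(y,z)$
of $G$. The modes $m_z$ and a truth value $\beta$ are chosen below. The vertices $v$ and
$w$ share a slot, and they contribute the same outgoing wires. In both cases we describe
the frame of $\bar e$ near an arbitrary hub $s$.

\emph{Case 1: $\Q(G_1,a)\neq\Q(G,a)$.} Let $m_z=\id$ for $z\in P$ and $m_z=u$ for
$z\in M$, and let $\beta=\Q(G_1,a)$. For $g\in U'(s)$, the set
\[
\{(g,\tilde z)\mid z\in P\}\;\cup\;\big(U(s)\times M\big)
\]
is a generated subframe. Map $(g,\tilde z)$ to $z$ for $z\in P$, and map each remaining
$(g',z)$ to $z$.

If $g\notin U(s)$, the two parts of this set are disjoint. Wires of mode $\id$ stay
within the first part, and wires of mode $u$ reach all of $U(s)\times\{z\}$. So the map
exhibits a blow-up of $G$. If $g\in U(s)$ and $|U(s)|\geq2$, the parts share exactly the
vertex $(g,w)$, which is mapped to $v$. It receives the wires directed to $v$ and also
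those directed to $w$. So the map exhibits a blow-up of $G_1$.

\emph{Case 2: $\Q(G_1,a)\neq\Q(G_2,\tilde a)$.} Let $m_w=u'$ and $m_z=u$ for $z\neq w$,
and let $\beta=\Q(G_2,\tilde a)$. The set
\[
\big(U(s)\times Z\big)\;\cup\;\big(U'(s)\times\{w\}\big)
\]
is a generated subframe. If $U(s)=U'(s)$, it is a blow-up of $G_2$ via $(g',z)\mapsto z$.
Otherwise, map $(g',w)$ to $v$ if $g'\in U(s)$ and to $w$ if $g'\notin U(s)$, and map
$(g',z)$ to $z$ for $z\neq w$. The vertices mapped to $v$ receive the wires directed to
$v$ or to $w$. Those mapped to $w$ receive only the wires directed to $w$. So this map
exhibits a blow-up of $G_1$.

In either case put
\[
C_\DD:=\cn{Hub}\sqcap\forall U.\Gamma\sqcap
\forall(U'\circ K_{\tilde a}).[\Q(\bar e)=\beta].
\]
The standard model is finite and has $U(s)=U'(s)=W$ with $|W|\geq2$. By the descriptions
above, its hub satisfies $C_\DD$.

Conversely, let $s$ satisfy $C_\DD$, and suppose that $U(s)\neq U'(s)$. Take
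$g\in U'(s)\setminus U(s)$ in Case~1, and $g\in U(s)$ in Case~2. Then $(g,\tilde a)$ lies
in a generated subframe that is a blow-up of $G$ (Case~1) or of $G_1$ (Case~2), and it is
mapped to $a$. In this subframe the value of $\Q$ at $(g,\tilde a)$ is not $\beta$. For
kind (Fwd) this already contradicts $C_\DD$.

For the other kinds, note that $\Q$ ignores isolated vertices because it is finitely
forward. Apply Lemma~\ref{cut} to $(g,\tilde a)$ and the sets $U(s)$ and
$U'(s)\setminus U(s)$. The restriction of our subframe to $S\times Z$ is a generated
subframe of the finite frame $F(S)$. No fibre of the blow-up map becomes empty, so it is
still a blow-up of the same frame, and we reach the same contradiction.

Hence $U(s)=U'(s)$. This non-empty set is closed under $X$ and $Y$ and satisfies
$\Gamma$ throughout.
\end{proof}

\subsection{Dependence on distant individuals}

It remains to treat constructors that look arbitrarily far ahead. Such a constructor
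need not resemble transitive closure, and it may see far only in frames that we cannot
describe. We therefore let the model supply two frames with different values of $\Q$.
The concept allows them to differ only beyond a point at which a cycle of the grid has
been checked. A comparison of this sort, with compactness in place of undecidability,
yields bounded depth in \cite{vB07}.

\begin{lemma}\label{deep}
Let $\Q$ be finitely forward and invariant under unfoldings. If $\Q$ is not definable in
the finite, then $\Q$ encodes tilings.
\end{lemma}
\begin{proof}
For every $d$ there are finite $(M_d,b)\approx_d(M'_d,b')$ with different values of $\Q$.
Otherwise $\Q$ would agree on finite frames with a union of $\approx_d$-classes. Let
$\Theta_d$ be their pair tree, with root $\rho$. Form $G_d$ from $\Theta_d+M_d$ by giving
each node of depth $d$ the outgoing edges of its projection in $M_d$. Form $G'_d$ from
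$\Theta_d+M'_d$ in the same way. These are unfoldings of $M_d$ and $M'_d$, so
\begin{equation}\label{differ}
\Q(G_d,\rho)\neq\Q(G'_d,\rho)\qquad\text{for all }d.
\end{equation}

This excludes kind (FO), by the locality argument familiar from the van Benthem--Rosen
theorem \cite{Ro97,Ot04}. Indeed, for each first-order formula $\varphi(x)$ there is an
$r$ such that $\varphi$ does not distinguish two vertices of a finite structure whose
neighbourhoods of radius $r$ are isomorphic \cite[Ch.~4]{Lib04}. For $d>r$ this applies
to the two roots in $G_d+G'_d$. Since $\Q$ is finitely forward, it would contradict
\eqref{differ}. So $\Q$ is of kind (Hom) or (Fwd).

We need the following fact about possibly infinite frames.
\begin{quote}
$(*)$ If the paths from $x$ in $F$ have bounded length, and $F_x$ is the subframe
generated by $x$, then $\Q(F,x)=\Q(F_x,x)$.
\end{quote}
Only kind (Hom) needs an argument. The bisimulation quotient $M$ of $F_x$ is finite and
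acyclic. Its tree unravelling $\Theta$ from the class of $x$ is therefore finite, and it
maps homomorphically into $F_x$ by lifting paths. Let $M^*$ be $M$ with a new vertex that
has $E_i$-edges, for all $i$, to itself and to all of $M$. Sending $F\setminus F_x$ to
this vertex extends the quotient map to a homomorphism $F\to M^*$. At the corresponding
points,
\[
\Q(\Theta)\leq\Q(F_x)\leq\Q(F)\leq\Q(M^*)=\Q(M)=\Q(\Theta+M)=\Q(\Theta),
\]
because $\Q$ is finitely forward and $\Theta+M$ is an unfolding of $M$. This proves $(*)$.

Given an $\LL[\Q]$ concept $C$, we now define a concept $\Box_XC$. Take fresh role names
$N,P,S$ and $R_i,L_i,L'_i$ $(1\leq i\leq k)$, and let $R=R_1\sqcup\dots\sqcup R_k$. The
role $P$ will point to the current position on an $X$-path, and $S$ to its start. Put
\begin{align*}
\cn{Node}:={}&\one{P}\sqcap\one{S}\sqcap\forall P.(C\sqcap\one{X})
 \sqcap\forall R.(\one{P}\sqcap\one{S})\sqcap{}\\
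&\big(\forall R.\bot\sqcup\big((R\circ P\doteq P\circ X)\sqcap(R\circ S\doteq S)\big)\big),\\
\cn{Last}:={}&\cn{Node}\sqcap(P\circ X\doteq S),\\
e_i:={}&(\cn{Node}?\circ R_i)\sqcup(\cn{Last}?\circ L_i),\\
e'_i:={}&(\cn{Node}?\circ R_i)\sqcup(\cn{Last}?\circ L'_i),\\
\Box_XC:={}&\one{N}\sqcap(N\circ P\doteq\id)\sqcap(N\circ S\doteq\id)
 \sqcap\forall N.\big(\Q(\bar e)\oplus\Q(\bar e')\big).
\end{align*}

\emph{Claim 1. If $x$ satisfies $\Box_XC$, then every individual reached from $x$ by a
chain $X^i$, $i\geq0$, satisfies $C$.}

Otherwise there is an $X$-path $x=x_0,\dots,x_n$ on which $x_n$ is the first individual
outside $C\sqcap\one{X}$. These individuals are distinct, since a repetition would trap
the path among $x_0,\dots,x_{n-1}$. Let $r=N(x)$. By induction on $j\leq n$, each
individual reached from $r$ in $j$ steps of $\cn{Node}?\circ R$ has $x_j$ as its only
$P$-successor and $x_0$ as its only $S$-successor. For $j=n$ it fails $\cn{Node}$. For
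$j<n$ it fails $\cn{Last}$, because $x_{j+1}\neq x_0$. So $r$ generates the same subframe
under $\bar e$ and under $\bar e'$, and its paths have length at most $n$. By $(*)$ the
two values of $\Q$ at $r$ agree, a contradiction.

\emph{Claim 2. Let $\I$ be finite, and let $W\subseteq(C\sqcap\one{X})^\I$ be permuted by
$X$. By adding finitely many individuals and interpreting the fresh names, we can make
$\Box_XC$ true on all of $W$.}

Choose $d$ such that $X^{d+1}$ is the identity on $W$. For each $x\in W$ add a copy of the
vertices of $\Theta_d+M_d+M'_d$, and let $N(x)$ be its root. On this copy, $R_i$ consists
of the $E_i$-edges of $\Theta_d$, while $L_i$ and $L'_i$ consist of the remaining
$E_i$-edges of $G_d$ and of $G'_d$. Let $S$ send every vertex of the copy to $x$. Let $P$
send tree nodes of depth $j$ to $X^j(x)$, and all other vertices to $X^d(x)$.

The old domain is closed under the roles occurring in $C$, and $\Q$ is finitely forward.
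By induction on $C$, its truth at old individuals is therefore unchanged. Hence all new
individuals satisfy $\cn{Node}$, and those with an outgoing $L_i$- or $L'_i$-edge satisfy
$\cn{Last}$. So the copies of $G_d$ and $G'_d$ are generated subframes of the frames of
$\bar e$ and $\bar e'$. The claim follows from \eqref{differ}.

Define $\Box_Y$ in the same way, with other fresh names, and put
$C_\DD:=\Box_X\Box_Y\Gamma$. Two applications of Claim~2 turn a torus into a finite model
of $C_\DD$. By Claim~1 and Lemma~\ref{grid}, any model yields a tiling.
\end{proof}

Lemmata~\ref{back}, \ref{share} and \ref{deep} cover all cases, and we obtain the main
result of this section.

\begin{theorem}\label{thundec}
Let $\Q$ be an admissible concept constructor that is not definable in the finite. Then
concept satisfiability and finite concept satisfiability are undecidable for $\LL[\Q]$.
\end{theorem}

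Besides value and existential restrictions, the reductions use only the unqualified
restriction $\exists^{\leq1}$, and only on roles in which $\Q$ does not occur.

\section{Decidability of $\ALCQ(\circ,\sqcup,?)$}\label{dec}

The tableau algorithms of \cite{BS99,Gr03a} rely on the fact that all chains from the
root to an individual have the same length. This fails in $\LL$, where $R\doteq\id$
forces a loop. We use instead a variant of selective filtration \cite{BRV01} that keeps
all individuals and discards edges.

\begin{lemma}\label{sparse}
Let $C_0$ be an $\LL$ concept of size $n$, and let $\I$ be an interpretation. By deleting
role edges one can obtain an interpretation $\J$ with $C_0^\J=C_0^\I$ in which every
individual has $2^{O(n)}$ outgoing edges.
\end{lemma}
\begin{proof}
Let $N$, with $1\leq N\leq2^n$, bound the numbers in $C_0$. Distributing $\circ$ over
$\sqcup$ turns each role of $C_0$ into a union of at most $2^n$ \emph{words} of length at
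most $n$, whose letters are role names and tests. Let $\mathcal W$ consist of all suffixes
of the words $w\,C?$, where $\exists^{\geq m}e.C$ occurs in $C_0$, possibly inside a test,
and $w$ is a word of $e$. Then $|\mathcal W|=2^{O(n)}$.

For each individual $x$ and each word $Rw\in\mathcal W$ that begins with a role name,
choose $N$ elements of $(Rw)^\I(x)$, or all of them if there are fewer. For each chosen
$z$, mark one edge $(x,y)\in R^\I$ with $z\in w^\I(y)$. Let $\J$ keep the marked edges
only. Its out-degree is at most $N|\mathcal W|$.

Let $w^*(x)\subseteq w^\I(x)$ be the set reached from $x$ by $w$ along marked edges, with
tests still evaluated in $\I$. We claim that, for all $w\in\mathcal W$ and all $x$,
\begin{equation}\label{enough}
w^*(x)=w^\I(x)\quad\text{or}\quad|w^*(x)|\geq N.
\end{equation}
We use induction on the length of the word. The empty word and words that begin with a
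test are immediate. Consider $Rw$. If $|w^*(y)|\geq N$ for some marked $R$-successor $y$
of $x$, then $|(Rw)^*(x)|\geq N$. Otherwise $w^*(y)=w^\I(y)$ for all such $y$. Then
$(Rw)^*(x)$ contains all the elements chosen for $x$ and $Rw$, which gives \eqref{enough}.

The alternative \eqref{enough} passes from words to unions of words. We now show by
induction that every subconcept of $C_0$ has the same extension in $\I$ and $\J$. The only
non-trivial case is $\exists^{\geq m}e.C$. By the induction hypothesis for $C$ and for the
tests in $e$, the set $e^\J(x)\cap C^\J$ is the union of the sets $(w\,C?)^*(x)$ over the
words $w$ of $e$. So it either equals $e^\I(x)\cap C^\I$, or is a subset of it with at
least $N\geq m$ elements.
\end{proof}

\subsection*{Complexity issues}

Whether $C_0$ holds at $x$ depends only on the individuals reachable from $x$ by at most
$n$ edges. Restricting $\J$ to them, for an instance $x$ of $C_0$, gives a model of size
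$2^{O(n^2)}$. Such a model can be guessed, and then checked in time polynomial in its size
and in $n$ by evaluating concepts and roles bottom-up.

\begin{theorem}\label{thdec}
Every satisfiable $\LL$ concept of size $n$ has a model of size $2^{O(n^2)}$. Concept
satisfiability and finite concept satisfiability for $\LL$ coincide and are in
\textsc{NExpTime}, with numbers in binary.
\end{theorem}

\subsection{The extensions that preserve decidability}

To apply Theorem~\ref{thundec} to a role constructor, we must recover $\OO$ from $\Q_\OO$.
The next lemma adapts the argument behind van Benthem's safety theorem \cite{vB98} to
finite frames.

\begin{lemma}\label{safe}
If $\Q_\OO$ is definable in the finite, then so is $\OO$.
\end{lemma}
\begin{proof}
Substitute $A?$ for the last role in a definition of $\Q_\OO$. This gives an $\ALC$
concept $C$, with one concept name $A$, that holds at a vertex $a$ of a finite frame $G$
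iff $\OO^G(a)$ meets $A$. In particular, $C$ is monotone in $A$ on finite frames. Let $d$
be its depth. Consider the programs
\[
p=\chi_0?\circ R_{i_1}\circ\chi_1?\circ\dots\circ R_{i_n}\circ\chi_n?\qquad(n\leq d),
\]
where $\chi_j$ is a fixed concept defining an $\approx_{d-j}$-class. There are finitely
many. It suffices to show that each pair $(a,b)\in\OO^G$, with $G$ finite, belongs to some
$p$ that is contained in $\OO$ on all finite frames. The union of these programs then
defines $\OO$ in the finite.

Let $\Theta$ be the tree of paths of length at most $d$ from $a$, where each edge of $G$
is available in two copies. Every node other than the root $\rho$ thus has a twin sibling.
If $A$ is the set of paths ending in $b$, then $C$ holds at $\rho$. So some path $\theta$
ending in $b$ lies in $\OO^\Theta(\rho)$, and $C$ holds at $\rho$ also for $A=\{\theta\}$.
Let $\rho=\theta_0,\dots,\theta_n=\theta$ be the branch to $\theta$, with edge labels
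$i_1,\dots,i_n$. Let $\chi_j$ define the $\approx_{d-j}$-class of $\theta_j$, which is also
that of its last vertex in $G$. The resulting program $p$ contains $(a,b)$.

Now let $u_0,\dots,u_n$ be a $p$-path in a finite frame $G'$. Form the pair tree of
$(\Theta,\rho)\approx_d(G',u_0)$, but allow each $\theta_j$ to be paired only with $u_j$.
Call the result $\Theta'$. Both projections still satisfy the condition for a bounded
morphism at depths less than $d$. Indeed, the restriction matters only for children of a
pair $(\theta_j,u_j)$ with $j<n$. There $\theta_{j+1}$ can be paired with $u_{j+1}$, and
any other partner of $\theta_{j+1}$ can be paired with its twin.

Consequently $C$ holds at the root of $\Theta'$ when $A$ is the inverse image of $\theta$.
This set is contained in the inverse image of $u_n$, so $C$ holds for the latter as well.
Hence $C$ holds at $u_0$ in $G'$ for $A=\{u_n\}$, that is, $(u_0,u_n)\in\OO^{G'}$.
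\end{proof}

\begin{theorem}\label{thmain}
Let $\Omega$ be an admissible concept or role constructor.
\begin{enumerate}
\item Finite concept satisfiability for $\LL[\Omega]$ is decidable iff $\Omega$ is
definable in the finite. If $\Omega$ is not, then concept satisfiability is undecidable
as well.
\item If $\Omega$ is preserved under homomorphisms, concept satisfiability for
$\LL[\Omega]$ is decidable iff $\Omega$ is definable.
\item $\LL[\Omega]$ has both decidable concept satisfiability and the finite model
property iff $\Omega$ is definable.
\end{enumerate}
\end{theorem}
\begin{proof}
A definition of $\Omega$ can be substituted for each of its occurrences. This translates
$\LL[\Omega]$ effectively into $\LL$, over all interpretations or over the finite ones.
So the three ``if'' directions follow from Theorem~\ref{thdec}.

(1) For concept constructors this is Theorem~\ref{thundec}. If a role constructor $\OO$ is
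not definable in the finite, then neither is $\Q_\OO$, by Lemma~\ref{safe}. Since
$\LL[\Q_\OO]$ translates into $\LL[\OO]$, Theorem~\ref{thundec} applies again.

(2) Suppose satisfiability is decidable, so that $\Omega$ is definable in the finite by
(1). First let $\Omega=\Q$ agree on finite frames with an $\ALC$ concept $C$ of depth $d$,
and let $(F,x)$ be any pointed frame. Unravel $F$ from $x$ to depth $d$, keeping at each
node one successor for each role and each $\approx_d$-class that occurs. This gives a
finite tree $\Theta$ with a homomorphism to $F$. The smallest filtration of $F$ by
$\approx_d$ is a finite homomorphic image $M$ of $F$. The concept $C$ has the same value
at the root of $\Theta$, at $x$, and at the class of $x$ \cite[Ch.~2]{BRV01}. At these
points $\Q(\Theta)\leq\Q(F)\leq\Q(M)$, and both outer values equal that of $C$. So $\Q$
agrees with $C$ at $(F,x)$.

Next let $\Omega=\OO$ agree with a program $p$ on finite frames. By the preceding argument,
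$\Q_\OO$ agrees on all frames with $\exists p.\exists R_{k+1}.\top$, which is equivalent to
an $\ALC$ concept. Interpreting $R_{k+1}$ as a single loop at an arbitrary vertex shows that
$\OO$ agrees with $p$ on all frames.

(3) By (1), $\Omega$ agrees on finite frames with a concept $C$ or a program $p$. So the
concept $\Q(\bar R)\oplus C$, or the concept
$\exists\,\OO(\bar R).A\oplus\exists p.A$, has no finite model. By the finite model
property it has no model at all, and $\Omega$ is definable.
\end{proof}

\section{Conclusions}\label{concl}

We have shown that $\ALCQ(\circ,\sqcup,?)$ is decidable, and that no admissible constructor
can increase its expressive power on finite interpretations without destroying
decidability. For constructors preserved under homomorphisms, the same holds on arbitrary
interpretations. The proof reduces the causes of undecidability to the four in
Table~\ref{status}. An admissible concept constructor that shows none of them is definable
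in the finite.

\begin{table}[ht]
\centering\small
\begin{tabular}{|l|l|c|}\hline
The constructor depends on & Examples & Lemma\\\hline\hline
isolated individuals & being related to every individual & \ref{iso}\\
unreachable individuals & inverse, universal role & \ref{back}\\
shared successors or cycles & intersection, self loops, role-value maps & \ref{share}\\
arbitrarily distant individuals & transitive closure, well-foundedness & \ref{deep}\\\hline
\end{tabular}
\caption{\label{status}Causes of undecidability in admissible extensions of
$\ALCQ(\circ,\sqcup,?)$.}
\end{table}

Two cases remain open. First, a constructor of kind (FO) or (Fwd) may be definable in the
finite without being definable. Its logic then has decidable finite satisfiability and
lacks the finite model property, and our results do not settle its unrestricted
satisfiability problem. Second, Theorem~\ref{thundec} fails as stated for first-order
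constructors \emph{with} equality: $\exists^{\geq2}R$ is harmless, yet it is not equivalent
to an $\ALC$ concept. We do not know whether $\ALCQ(\circ,\sqcup,?)$ has a largest decidable
extension by such constructors.

\end{document}
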